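\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotp}[2]{\langle#1,#2\rangle}
\newcommand{\psil}{p_{\mathrm{sil}}}
\newcommand{\bx}{\mathbf{x}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Long-Step Learning Rate Schedules for\\ Local Gradient Methods with Adaptive Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local SGD averages the models of $M$ workers once every $H$ steps. When its batch sizes satisfy the norm test with tolerance $\eta<1$, Lau et al.\ (2024) bound the error after $K$ steps by $O(HM/K)$ on smooth convex objectives with homogeneous data. We keep the algorithm, the test and the assumptions, and change only the learning rates. A predetermined schedule gives last-iterate error $O(K^{-1.1})$, with a constant independent of $H$, $M$ and $\eta$. In the strongly convex case the dependence on the condition number $\kappa$ drops from $HM\kappa$ to $\kappa^{10/11}$. More workers improve the exponent itself: for every fixed $H$ it is at least $\log_2(1+\sqrt2)-3\eta/\sqrt M$, which approaches the optimal exponent of noiseless gradient descent. We also prove that this limit is unattainable at any positive tolerance, and that the optimal exponent is $1+\Theta(\min\{1,\sqrt M/\eta\})$ for all $\eta>0$.
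\end{abstract}

\section{Introduction}
Local SGD saves communication by letting each worker take several steps between model averages \citep{stich2019}. Adaptive sampling controls gradient noise through the \emph{norm test}, which requires the variance of a batch gradient to be at most $\eta^2$ times the squared gradient norm \citep{byrd2012}. \citet{lau2024} combined the two. For homogeneous data, $\eta\in(0,1)$ and a constant learning rate, their Theorems 1 and 2 bound the expected objective gap by
\begin{equation}\label{eq:old}
\tilde O\Big(L(HM+\eta^2)\,e^{-\frac{\mu K}{10L(HM+\eta^2)}}\norm{x_0-x^\star}^2\Big)
\quad\text{and}\quad
O\Big(\frac{L(HM+\eta^2)}{K}\norm{x_0-x^\star}^2\Big)
\end{equation}
in the strongly convex and convex cases. In a closely related setting the factor $HM$ is known to be removable \citep{qin2024}. The order $1/K$, however, cannot be improved with a constant learning rate, even without noise \citep{drori2014}. Noiseless gradient descent does better with occasional very long steps \citep{altschuler2025}. In Local SGD such steps amplify both the gradient noise and the disagreement between workers. This raises the following question.
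\begin{center}
\emph{Can learning rates alone make Local SGD converge faster than $1/K$\\ when the tolerance of the norm test is held fixed?}
\end{center}

\paragraph{Contributions.}
(i) We construct such schedules for every tolerance, number of workers and synchronization period. Under the hypotheses of \eqref{eq:old}, they give the bounds $L\exp(-c(\mu/L)^{10/11}K)\norm{x_0-x^\star}^2$ and $CL\norm{x_0-x^\star}^2/K^{1.1}$, with absolute constants $c,C>0$. (ii) We show that averaging raises the exponent in the number of rounds to at least $\psil-3\eta/\sqrt M$, where $\psil\coloneqq\log_2(1+\sqrt2)\approx1.2716$. (iii) We prove a lower bound for all predetermined nonnegative schedules. It places the optimal exponent strictly below $\psil$ and determines its excess over $1$ within a factor of $7$.

\section{Related Work}
\paragraph{Local gradient methods.}
The proof of \eqref{eq:old} follows \citet{stich2020}. For smooth convex sample losses that interpolate homogeneous data, \citet{qin2024} obtain $O(1/K)$ with no dependence on $H$ or $M$. \citet{novoselov2026} determine minimax rates under the weak growth condition, which bounds the noise by the objective gap. There a term of order $1/(MK)$ is unavoidable up to logarithms, so our rates need the stronger control given by the norm test.

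\paragraph{Adaptive batch sizes and strong growth.}
The norm test \citep{byrd2012,bollapragada2018} enforces the strong growth condition along the iterates. Under this condition SGD with a constant learning rate has the classical rates of gradient descent \citep{schmidt2013}. With Nesterov momentum it attains $O(1/K^2)$ \citep{vaswani2019}. That faster rate belongs to a different update rule. Our subject is the momentum-free update analyzed in \eqref{eq:old}.

\paragraph{Long steps.}
\citet{altschuler2025} proved the silver rate $O(K^{-\psil})$ for gradient descent by gluing schedules recursively. \citet{grimmer2024} and \citet{zhang2024} developed general composition rules. Our Lemma~\ref{lem:join} extends this technique to noise and model averaging. \citet{ye2026} showed that $\psil$ is the optimal exponent for predetermined nonnegative steps, and \citet{jeong2026} showed that the rate is sharp up to constants. Our lower bound uses the hard functions of Ye and Liu.

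\paragraph{Long steps with inexact gradients.}
Long steps for single-worker SGD with bounded variance are studied by \citet{bai2026}, \citet{grimmer2026} and \citet{near2026}. \citet{vernimmen2025} examine relative gradient errors through experiments and computer-aided analysis. We know of no published bound better than $1/K$ for Local SGD on general smooth convex objectives at a fixed tolerance.

\section{Preliminaries}
\paragraph{Notation.}
For worker states $\bx=(x^1,\dots,x^M)$ with mean $\bar x$, put
\[
\Phi(\bx)\coloneqq\frac1M\sum_mF(x^m),\qquad
G(\bx)\coloneqq\frac1M\sum_m\norm{\nabla F(x^m)}^2,\qquad
V(\bx)\coloneqq\frac1M\sum_m\norm{x^m-\bar x}^2 .
\]

\subsection{Problem Formulation}
All workers minimize the same function $F\colon\RR^d\to\RR$ and start at $x_0$. At step $k$, worker $m$ computes a batch gradient $g_k^m$ at $x_k^m$. Local SGD sets
\begin{equation}\label{eq:local}
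x_{k+1}^m=\begin{cases}\frac1M\sum_{j=1}^M(x_k^j-\alpha_kg_k^j)&\text{if $H$ divides $k+1$},\\ x_k^m-\alpha_kg_k^m&\text{otherwise}.\end{cases}
\end{equation}
A \emph{schedule} is a deterministic list of learning rates $\alpha_k\ge0$, common to all workers.

\subsection{The Local Norm Test}
We use the exact variance test in the form used in the proofs of \citet{lau2024}. Given the history $\mathcal F_k$, the vectors $g_k^1,\dots,g_k^M$ are independent, and
\begin{equation}\label{eq:test}
\Ex[g_k^m\mid\mathcal F_k]=\nabla F(x_k^m),\qquad
\Ex\big[\norm{g_k^m-\nabla F(x_k^m)}^2\mid\mathcal F_k\big]\le\eta^2\norm{\nabla F(x_k^m)}^2 .
\end{equation}
References to \eqref{eq:test} include this independence. We allow any $\eta>0$.

\section{Long-Step Schedules for Local Gradient Methods}\label{sec:method}
In this section and the appendix we rescale so that the smoothness constant is $L=1$.

\subsection{Blocks}
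A long step is safe only where the gradient is known to be small. Averaging can increase the gradient norm, so we put the longest steps immediately \emph{before} an average. Our building block therefore leaves the last step of its last round open.

\begin{definition}[Block]
Fix $M,H,\eta$. A \emph{block} of $r$ rounds is a list of $rH-1$ learning rates. Its \emph{length} $A>0$ is their sum. Start all workers at $y$ at the beginning of a round, and let $\bx$ be their states after these steps. The block has \emph{quality} $c\ge0$ and \emph{weight} $\omega\ge1$ if
\begin{equation}\label{eq:block}
\Ex\big[2A(\Phi(\bx)-F(z))+\norm{\bar x-z}^2+cA^2G(\bx)+\omega V(\bx)\big]\le\norm{y-z}^2
\end{equation}
for all $y,z$, all convex $1$-smooth $F$, and all gradient processes satisfying \eqref{eq:test}.
\end{definition}

Both $c$ and $\omega$ may always be lowered. Taking $z=x^\star$ bounds the error by $\norm{y-x^\star}^2/(2A)$, so we want long blocks with few rounds. We \emph{join} two blocks by putting a step $\beta$ in the open slot of the first and then running the second. The gradient term in \eqref{eq:block} pays for this step and its noise. Weight $2$ is enough to pay for the disagreement between workers.

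\subsection{Recursive Constructions}
Suppose that blocks of every length up to $a_0$, called \emph{units}, are available. Measure lengths in multiples of $a_0$. We build a block of length $A$ in three ways.
\begin{itemize}
\item A \emph{slow block} consists of $\max\{2,\lceil A\rceil\}$ equal units joined by zero steps.
\item $\mathrm{Split}(\theta)$ joins two blocks of length $A/(2+\theta)$ by the step $\theta A/(2+\theta)$.
\item $\mathrm{Taper}(i,b)$ uses $J\coloneqq\lfloor\sqrt A/2\rfloor$ and $P_j\coloneqq iA/(j(j+1))$. For $j=i,\dots,J$ in turn, it runs a block of length $(1-b)P_j$ followed by the step $bP_j$. It ends with a slow block of length $iA/(J+1)$.
\end{itemize}
The silver recursion is $\mathrm{Split}(\sqrt2-1)$. With noise, repeated splitting loses quality at every level. A taper restores quality, because the losses from its shrinking pieces are summable.

We use the recursion twice. Inside a round, each worker runs alone with tolerance $\eta$. Whole rounds then serve as units. The steps that join them are averaged, so their effective tolerance is $\eta/\sqrt M$. Appendix~\ref{sec:alg} specifies all parameters.

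\subsection{Practical Considerations}
The schedules use no extra communication and never tighten the test. They depend on $K,H,L,\eta$, on a bound for $\eta/\sqrt M$, and on $\mu$ in the strongly convex case. Some learning rates are zero, and these steps are counted in $K$. Our constants are very large, and we claim no speedup at practical horizons.

\section{Convergence Analysis}
\begin{assumption}[$L$-Lipschitz smoothness]\label{as:smooth}
$F$ has an $L$-Lipschitz gradient and a minimizer $x^\star$, with value $F^\star$.
\end{assumption}
\begin{assumption}[$\mu$-strong convexity]\label{as:cvx}
$F-\frac\mu2\norm{\cdot}^2$ is convex, where $0\le\mu\le L$.
\end{assumption}

Define the nonincreasing function
\[
\mathsf p(t)\coloneqq\max\Big\{1+\frac1{10\max\{1,t\}},\ \psil-3t\Big\}.
\]
Fix any $\zeta\in[\eta/\sqrt M,\eta]$, and write $p\coloneqq\mathsf p(\eta)$ and $\bar p\coloneqq\mathsf p(\zeta)$. In the next two theorems $c,C>0$ depend only on $\eta$ and $\zeta$, and one schedule serves all instances. The proofs are in Appendix~\ref{sec:proofs}.

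\begin{theorem}[Strongly convex; $\mu>0$]\label{thm:sc}
Let Assumptions~\ref{as:smooth} and~\ref{as:cvx} hold with $\mu>0$, and put $\kappa\coloneqq L/\mu$. For all $H,K\ge1$ there is a schedule for which Local SGD \eqref{eq:local} under the norm test \eqref{eq:test} satisfies
\[
\Ex F(\bar x_K)-F^\star\le Le^{-cK/N}\norm{x_0-x^\star}^2,\qquad
N\coloneqq\min\{\kappa^{1/p},\,H^{1-p/\bar p}\kappa^{1/\bar p}\}.
\]
\end{theorem}

\begin{theorem}[Convex; $\mu=0$]\label{thm:cvx}
Let Assumptions~\ref{as:smooth} and~\ref{as:cvx} hold with $\mu=0$. For all $H,K\ge1$ there is a schedule for which Local SGD \eqref{eq:local} under the norm test \eqref{eq:test} satisfies
\[
\Ex F(\bar x_K)-F^\star\le\frac{CL\norm{x_0-x^\star}^2}{\Gamma(K)},\qquad
\Gamma(K)\coloneqq\max\{K^{p},\,H^{p}(K/H)^{\bar p}\}.
\]
\end{theorem}

A test with tolerance below $1$ also holds with tolerance $1$. Taking $\eta=\zeta=1$ therefore covers the whole range of \eqref{eq:old}, with $N=\kappa^{10/11}$, $\Gamma(K)=K^{1.1}$ and absolute constants. Taking $\zeta=\eta/\sqrt M$ gives our best exponent in the number of rounds $K/H$, with constants that then depend on $M$.

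\begin{theorem}[Lower bound]\label{thm:low}
Define $\sigma>1$ and $p_+$ by
\[
\sigma^2\coloneqq\max_{t>0}\frac{(1+t)^2}{(1+t^2/\eta^2)^M},\qquad
p_+\coloneqq\log_2\big(1+\sqrt{1+1/\sigma}\big).
\]
Then $\sigma^2\ge1+\eta^2/(3M)$, and $\sigma^2=1+\eta^2$ if $M=1$. For each $p'>p_+$ there is $c=c(p',\eta,M)>0$ with the following property. For all $H,K\ge1$ and every schedule, there are a convex $F$ satisfying Assumption~\ref{as:smooth}, a start $x_0\ne x^\star$ and a gradient process satisfying \eqref{eq:test} such that
\[
\Ex F(\bar x_K)-F^\star\ge cL\norm{x_0-x^\star}^2K^{-p'}.
\]
\end{theorem}

\begin{remark}[Roles of $\eta$ and $M$]\label{rem}
For fixed $\eta,M,H$, let $p^\star$ be the supremum of the exponents of $1/K$ that schedules can guarantee in the convex case. With $\zeta=\eta/\sqrt M$, Theorems~\ref{thm:cvx} and~\ref{thm:low} give
\begin{align*}
\max\{1.1,\ \psil-3\zeta\}&\le p^\star\le\psil-\zeta^2/40&&\text{if }\zeta\le1,\\
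1+0.1/\zeta&\le p^\star\le1+0.63/\zeta&&\text{if }\zeta\ge1.
\end{align*}
In particular, for every $\eta$ and $H$, sufficiently many workers achieve a strictly larger exponent than one worker can achieve with any schedule.
\end{remark}

\section{Concluding Remarks}
At a fixed tolerance, the convex guarantees \eqref{eq:old} improve by a power of $K$ or $\kappa$, and additional workers raise the exponent. We do not improve the nonconvex theorem of \citet{lau2024}, whose order in $K$ is optimal even without noise \citep{carmon2020}. The exact value of $p^\star$ remains open. For small $\zeta$ we locate $\psil-p^\star$ only between orders $\zeta^2$ and $\zeta$. Heterogeneous data and tests based on estimated variances are also outside our analysis.

\begin{thebibliography}{99}
\bibitem[Altschuler and Parrilo(2025)]{altschuler2025} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. \emph{Mathematical Programming}, 2025.
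\bibitem[arXiv:2612.38556(2026)]{near2026} A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556, 2026.
\bibitem[Bai and Zhou(2026)]{bai2026} L.~Bai and B.~Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.
\bibitem[Bollapragada et~al.(2018)]{bollapragada2018} R.~Bollapragada, R.~Byrd, and J.~Nocedal. Adaptive sampling strategies for stochastic optimization. \emph{SIAM Journal on Optimization}, 2018.
\bibitem[Byrd et~al.(2012)]{byrd2012} R.~H. Byrd, G.~M. Chin, J.~Nocedal, and Y.~Wu. Sample size selection in optimization methods for machine learning. \emph{Mathematical Programming}, 2012.
\bibitem[Carmon et~al.(2020)]{carmon2020} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
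\bibitem[Drori and Teboulle(2014)]{drori2014} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 2014.
\bibitem[Grimmer and Shen(2026)]{grimmer2026} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
\bibitem[Grimmer et~al.(2024)]{grimmer2024} B.~Grimmer, K.~Shu, and A.~L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249, 2024.
\bibitem[Jeong and Hong(2026)]{jeong2026} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
\bibitem[Lau et~al.(2024)]{lau2024} T.~T.-K. Lau, W.~Li, C.~Xu, H.~Liu, and M.~Kolar. Communication-efficient adaptive batch size strategies for distributed local gradient methods. arXiv:2406.13936, 2024.
\bibitem[Novoselov et~al.(2026)]{novoselov2026} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
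\bibitem[Qin et~al.(2024)]{qin2024} T.~Qin, S.~R. Etesami, and C.~A. Uribe. Faster convergence of Local SGD for over-parameterized models. \emph{Transactions on Machine Learning Research}, 2024.
\bibitem[Schmidt and Le~Roux(2013)]{schmidt2013} M.~Schmidt and N.~Le~Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.
\bibitem[Stich(2019)]{stich2019} S.~U. Stich. Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.
\bibitem[Stich and Karimireddy(2020)]{stich2020} S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: SGD with delayed gradients. \emph{Journal of Machine Learning Research}, 2020.
\bibitem[Vaswani et~al.(2019)]{vaswani2019} S.~Vaswani, F.~Bach, and M.~Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In \emph{AISTATS}, 2019.
\bibitem[Vernimmen and Glineur(2025)]{vernimmen2025} P.~Vernimmen and F.~Glineur. Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730, 2025.
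\bibitem[Ye and Liu(2026)]{ye2026} Y.~Ye and K.~Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
\bibitem[Zhang and Jiang(2024)]{zhang2024} Z.~Zhang and R.~Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395, 2024.
\end{thebibliography}

\appendix
\section{Main Algorithm}\label{sec:alg}
The following recursion takes a length $A$, measured in multiples of $a_0$, and a target quality from a set $\mathcal Q$. If $A<10^6$, it returns a slow block. Otherwise it proceeds according to which term defines $\mathsf p(\zeta)$.

\paragraph{Case I: $\mathsf p(\zeta)=1+1/(10t)$, where $t=\max\{1,\zeta\}$.}
Put
\[
\theta=\frac3{11t},\qquad b=\frac{\theta}{1+\theta},\qquad c_\star=\frac{0.9}{(1-b)(2-b)},\qquad\mathcal Q=\{c_\star\}.
\]
Return $\mathrm{Taper}(1,b)$ with pieces of target quality $c_\star$.

\paragraph{Case II: $\mathsf p(\zeta)=\psil-3\zeta$.}
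Here $\zeta<0.06$. Put $c(\delta)=e^{\zeta^2-\delta}$ and $\mathcal Q=\{c(\delta):2\zeta^2\le\delta\le10\zeta\}$. Let the target be $c(\delta)$.
\begin{itemize}
\item[(a)] If $\delta<3\zeta^2$, return $\mathrm{Taper}(81,0)$ with pieces of target quality $c(41\zeta^2)$.
\item[(b)] Otherwise put $\delta_1=\min\{10\zeta,\delta/(2-\sqrt2)\}$ and $\delta_2=\delta/\sqrt2$. Let $\theta\in(0,\sqrt2-1)$ solve
\[
\phi(\theta)\coloneqq\frac{\theta^2(3+\theta)}{1-\theta}=e^{-\delta_1}.
\]
Return $\mathrm{Split}(\theta)$ with targets $c(\delta_1)$ for the first piece and $c(\delta_2)$ for the second.
\end{itemize}

\section{Proofs of Main Text}\label{sec:proofs}
By smoothness and \eqref{eq:test}, all iterates have finite second moments.

\subsection{Technical Lemmas}
\begin{lemma}[Joining]\label{lem:join}
Let $\zeta\ge\eta/\sqrt M$. Join a block of length $A$ and quality $c_1$, by a step $\beta\in[0,B)$, to a following block of length $B$, quality $c_2$ and weight $\omega$. Put
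\[
S=A+\beta+B,\qquad\Lambda=1+\frac{2(A+\beta)}{B-\beta}.
\]
\begin{itemize}
\item[(i)] Suppose that both blocks have weight $2$, that $\Lambda\le3+2\sqrt2$, and that $c_1A^2\ge\Lambda(1+\zeta^2)\beta^2$. Then the result has quality $\Lambda c_2B^2/S^2$ and weight $2$.
\item[(ii)] Suppose that $\beta=0$, $A\le B$ and $c_1\le1$. Then the result has quality $c_2(1-(1-c_1)A^2/S^2)$ and weight $\Lambda\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the history at the end of the first block. Let $\bx$ be the state then, and write $\Phi,G,V$ for the values at $\bx$. Let $h^m=\nabla F(x^m)$ have mean $\bar h$, and put
\[
U=G-\norm{\bar h}^2,\qquad X=\frac1M\sum_m\dotp{h^m-\bar h}{x^m-\bar x}\le\sqrt{UV}.
\]
Averaging the convexity inequalities at the points $x^m$ gives, for every $z$,
\begin{equation}\label{eq:cv}
F(z)\ge\Phi+\dotp{\bar h}{z-\bar x}-X .
\end{equation}
After the step $\beta$ the workers are synchronized. Their common state has mean $\hat y=\bar x-\beta\bar h$ and, by independence, variance $\Sigma\le\zeta^2\beta^2G$. Let $\bx'$ be the final state, and put
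\[
\Phi'=\Ex\Phi(\bx'),\quad D=\Phi-\Phi',\quad w=\hat y-\Ex\bar x',\quad
Q=\Ex[c_2B^2G(\bx')+\omega V(\bx')]-\Sigma .
\]
Inequality \eqref{eq:block} for the second block gives, for every $z$,
\begin{equation}\label{eq:second}
2B(\Phi'-F(z))+\Ex\norm{\bar x'-z}^2+Q\le\norm{\hat y-z}^2 .
\end{equation}
Use \eqref{eq:second} at $z=\Ex\bar x'$, then \eqref{eq:second} at $z=\bar x$, then \eqref{eq:cv} at $z=\Ex\bar x'$. Jensen's inequality gives $F(\Ex\bar x')\le\Phi'$, $F(\bar x)\le\Phi$ and $\Ex\norm{\bar x'-\bar x}^2\ge\norm{w+\beta\bar h}^2$. We obtain, respectively,
\begin{equation}\label{eq:three}
Q\le\norm w^2,\qquad
2BD\ge Q+\norm w^2+2\beta\dotp{\bar h}w,\qquad
D\le\dotp{\bar h}w+\beta\norm{\bar h}^2+X .
\end{equation}
Substituting the first and third into the second yields
\begin{equation}\label{eq:desc}
(B-\beta)D\ge Q-\beta^2\norm{\bar h}^2-\beta X .
\end{equation}
By \eqref{eq:cv} we also have $\norm{\hat y-z}^2\le\norm{\bar x-z}^2-2\beta(\Phi-F(z))+2\beta X+\beta^2\norm{\bar h}^2$. With \eqref{eq:second}, this gives
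\begin{equation}\label{eq:master}
2S(\Phi'-F(z))+\Ex\norm{\bar x'-z}^2+Z\le2A(\Phi-F(z))+\norm{\bar x-z}^2,
\end{equation}
where, by \eqref{eq:desc},
\[
Z\coloneqq Q-\beta^2\norm{\bar h}^2-2\beta X+2(A+\beta)D\ \ge\ \Lambda(Q-\beta^2\norm{\bar h}^2)-(\Lambda+1)\beta X .
\]

(i) Since $1\le\Lambda\le3+2\sqrt2$, we have $(\Lambda+1)^2\le8\Lambda$, and so $(\Lambda+1)\beta X\le2V+\Lambda\beta^2U$. Hence
\[
Z\ge\Lambda(Q+\Sigma)-\Lambda(1+\zeta^2)\beta^2G-2V\ge\Lambda(Q+\Sigma)-c_1A^2G-2V .
\]
Insert this in \eqref{eq:master}, take total expectations, and apply \eqref{eq:block} for the first block.

(ii) Now $\Sigma=0$ and $Z\ge\Lambda Q$. The last two inequalities in \eqref{eq:three} give
\[
Q\le2B\dotp{\bar h}w-\norm w^2+2BX\le B^2G+V .
\]
With $\gamma=c_1A^2/B^2\le1$, it follows that $Z\ge(\Lambda+\gamma)Q-c_1A^2G-V$. Conclude as in (i), using $(\Lambda+\gamma)B^2=S^2-(1-c_1)A^2$.
\end{proof}

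\begin{lemma}[Short blocks]\label{lem:base}
Let $\varepsilon\in(0,1)$, $\delta=\varepsilon/20$ and $n=\lceil\eta^2/\delta^2\rceil$. For all $M,H$, every $a\in(0,\delta]$ is the length of a block of quality $1-\varepsilon$ and weight $1$ with at most $n+1$ rounds.
\end{lemma}

\begin{proof}
Take $n$ steps of size $\alpha=a/n$, preceded by the fewest zero steps that complete a block. Index the nonzero steps from $0$, and let $h=\nabla F(y)$. Write $\norm{\cdot}_*$ for the root mean square norm over workers and randomness. Put $\Delta=\max_{k\le n}\norm{\bx_k-y}_*$ and $e_k=\bx_k-y+k\alpha h$. Then
\[
e_k=-\alpha\sum_{j<k}W_{jk}(\nabla F(\bx_j)-h)-\alpha\sum_{j<k}W_{jk}(g_j-\nabla F(\bx_j)),
\]
where each $W_{jk}$ is the identity or the averaging map, and so is nonexpansive. The terms of the second sum are orthogonal. Hence $\norm{e_k}_*\le a\Delta+a\delta(\norm h+\Delta)$. Since $\Delta\le a\norm h+\max_k\norm{e_k}_*$, we get
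\[
\Delta\le2a\norm h,\qquad\norm{e_n}_*\le4\delta a\norm h .
\]
Let $v=\frac1{nM}\sum_{k<n}\sum_m\Ex\nabla F(x_k^m)$. Then $\Ex\bar x_n=y-av$ and $\norm{v-h}\le\Delta$. Convexity and smoothness give $F(z)\ge F(y)+\dotp{\nabla F(x)}{z-y}-\frac12\norm{x-y}^2$ for every $x$. Averaging over the iterates gives the first inequality below. The other two follow from smoothness and the bias--variance decomposition:
\begin{gather*}
F(z)\ge F(y)+\dotp v{z-y}-\Delta^2/2,\qquad
\Ex\Phi(\bx_n)\le F(y)-a\dotp hv+\Delta^2/2,\\
\Ex[\norm{\bar x_n-z}^2+V(\bx_n)]\le\norm{y-av-z}^2+\norm{e_n}_*^2 .
\end{gather*}
Thus $\Ex[2a(\Phi(\bx_n)-F(z))+\norm{\bar x_n-z}^2+V(\bx_n)]-\norm{y-z}^2$ is at most
\[
-a^2\norm h^2+a^2\norm{v-h}^2+2a\Delta^2+\norm{e_n}_*^2\le-(1-8\delta-20\delta^2)a^2\norm h^2 .
\]
Finally, $\Ex G(\bx_n)\le(1+2\delta)^2\norm h^2$, so the quality is at least $(1-9\delta)(1-4\delta)\ge1-\varepsilon$.
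\end{proof}

\begin{lemma}[Long blocks]\label{lem:amp}
For $\zeta>0$ and $\varepsilon\in(0,1)$ there are $\varepsilon',C>0$, depending only on $\zeta$ and $\varepsilon$, with the following property. Suppose that $\eta/\sqrt M\le\zeta$, and that every $a\in(0,a_0]$ is the length of a unit of quality $1-\varepsilon'$ and weight $1$ with at most $r_0$ rounds. Then every $A>0$ is the length of a block of quality $1-\varepsilon$ and weight $2$ with at most $Cr_0\max\{1,A/a_0\}^{1/\mathsf p(\zeta)}$ rounds.
\end{lemma}

\begin{proof}
The conditions in Lemma~\ref{lem:join} are invariant under scaling of lengths, and joining adds no rounds. So we set $a_0=1$ and count units. Put $q=1/\mathsf p(\zeta)\in[3/4,1)$ and $\varepsilon'=\min\{1/20,\zeta^2/8,\varepsilon/4\}$. We assemble every block from right to left.

\emph{Step 1: zero joins.} By Lemma~\ref{lem:join}(ii), a slow block has weight at least $3$ and quality at least $(1-\varepsilon')\prod_{j\ge2}(1-\varepsilon'/j^2)\ge1-2\varepsilon'$. This is at least every element of $\mathcal Q$. In a taper, piece $j$ is joined to a block of length $jP_j$, and the result has length $(j+1)P_j$. So $\mathrm{Taper}(i,0)$ with pieces of quality $c_1\le1$ has weight $2$ and quality at least
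\begin{equation}\label{eq:taper}
(1-2\varepsilon')\prod_{j\ge i}\Big(1-\frac{1-c_1}{(j+1)^2}\Big)\ge(1-2\varepsilon')\Big(1-\frac{1-c_1}{i}\Big).
\end{equation}

\emph{Step 2: the recursion.} Let $A\ge10^6$, and suppose that the pieces in Appendix~\ref{sec:alg} have weight $2$ and attain their targets $c_j\in\mathcal Q$. We show that the result attains its target $c$. We also show that, for a bounded function $\nu\ge1$ on $\mathcal Q$, the lengths $A_j$ of the pieces satisfy
\begin{equation}\label{eq:count}
2\le A_j\le A/2,\qquad\sum_j\sqrt{A_j}\ge1.2\sqrt A,\qquad\sum_j\nu(c_j)A_j^q\le\nu(c)A^q .
\end{equation}
The closing slow block of a taper is not counted as a piece. The first condition follows from the definitions, since $A\ge4J^2$, $J\ge500$ and $b\le3/14$.

\emph{Case I.} Take $\nu=1$. The join after piece $j$ has
\[
\Lambda_j=\frac{j+2-b}{j-b}\le\frac{3-b}{1-b}<4,\qquad
\Lambda_j(1+\zeta^2)\theta^2\le\frac{3-b}{1-b}\cdot\frac{18}{121}\le\frac{108/121}{(1-b)(2-b)}\le c_\star .
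\]
So Lemma~\ref{lem:join}(i) applies. The final quality is at least
\[
0.9\prod_{j=1}^J\frac{j^2\Lambda_j}{(j+1)^2}=c_\star\frac{(J+1-b)(J+2-b)}{(J+1)^2}\ge c_\star .
\]
The first three pieces give $\sum_j\sqrt{A_j/A}\ge\sqrt{11/14}\,(2^{-1/2}+6^{-1/2}+12^{-1/2})>1.2$. Put $w_j=1/(j(j+1))$. For $j\ge5$ we have $w_j\le\frac{121}{120}(j+\frac12)^{-2}$, so convexity gives
\[
\sum_{j\ge1}w_j^{10/11}\le0.5326+0.1962+0.1045+0.0657+\frac{121}{120}\int_5^\infty x^{-20/11}\,dx<1.23 .
\]
Now $\sum_jw_j=1$ and $1/q=(1-1/t)+1.1/t$. By H\"older's inequality,
\[
\Big(\sum_jw_j^q\Big)^{1/q}\le1.23^{1.1/t}\le(14/11)^{1/t}\le1+\theta .
\]
Since $A_j=w_jA/(1+\theta)$, this proves \eqref{eq:count}.

\emph{Case II(a).} In both parts of Case II take $\nu(c(\delta))=1+30\zeta^2/\delta$. By \eqref{eq:taper}, the quality is at least $(1-\zeta^2/4)(1-40\zeta^2/81)\ge e^{-\zeta^2}\ge c(\delta)$. The pieces have total length at least $A/2$, and each has length at most $A/82$. This gives the second condition in \eqref{eq:count}. For the third,
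\[
\sum_j(A_j/A)^q\le\sum_{j\ge81}(81/j^2)^{3/4}\le\tfrac1{27}+6<6.04,
\qquad6.04\cdot\tfrac{71}{41}<11\le\nu(c(\delta)).
\]

\emph{Case II(b).} Both $\delta_1$ and $\delta_2$ lie in $[2\zeta^2,10\zeta]$. Put $\theta_*=\sqrt2-1$. The function $\phi$ increases from $0$ to $1$ on $[0,\theta_*]$, so $\theta$ is well defined. We have $\Lambda=(3+\theta)/(1-\theta)\le3+2\sqrt2$ and $c(\delta_1)=e^{\zeta^2}\Lambda\theta^2$. Lemma~\ref{lem:join}(i) therefore gives quality $c(\delta_2)\chi(\theta)$, where $\chi(\theta)=\Lambda/(2+\theta)^2$ and $\chi(\theta_*)=1$. Differentiation gives
\[
(\log\phi)'\ge\frac2\theta,\qquad
\frac{(\log\chi)'}{(\log\phi)'}=\frac{\theta}{2+\theta}\cdot\frac{1+4\theta+\theta^2}{3-\theta^2}.
\]
The ratio is increasing and equals $\theta_*^2$ at $\theta_*$. Integrating from $\theta$ to $\theta_*$ yields
\[
\theta_*-\theta\le\theta_*\delta_1/2,\qquad\chi(\theta)\ge e^{-\theta_*^2\delta_1}.
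\]
Since $\delta_2+\theta_*^2\delta_1\le\delta(1+\theta_*)/\sqrt2=\delta$, the target quality is attained. The second condition in \eqref{eq:count} holds because $2/\sqrt{2+\theta_*}>1.2$.

For the third, $\delta\le10\zeta$ implies $1/\delta_1+1/\delta_2\le2/\delta+\theta_*/(10\zeta)$. Hence
\[
\nu(c(\delta_1))+\nu(c(\delta_2))\le2(1+0.63\zeta)\,\nu(c(\delta)).
\]
It remains to note that, for $\zeta<0.06$,
\[
\big(2(1+0.63\zeta)\big)^{1/q}\le(1+\sqrt2)\,8^{-\zeta}e^{0.81\zeta}\le(1+\sqrt2)(1-\zeta)\le2+\theta .
\]

\emph{Step 3: counting.} We claim that for $A\ge2$ the recursion uses at most $C_0(\nu(c)A^q-\sqrt A)$ units, where $C_0=10^7$. For $A<10^6$ this holds because $A^q-\sqrt A>1/4$. For larger $A$, use induction over dyadic ranges. By \eqref{eq:count}, the pieces use at most $C_0(\nu(c)A^q-1.2\sqrt A)$ units. The closing slow block, if there is one, uses at most $162\sqrt A+2\le0.2C_0\sqrt A$.

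\emph{Step 4: quality $1-\varepsilon$.} Put $i=\lceil2/\varepsilon\rceil\ge3$. If $J<i$, then $A$ is bounded and a slow block suffices. Otherwise use $\mathrm{Taper}(i,0)$ with pieces from Step 3. By \eqref{eq:taper} its quality is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. It uses $O(A^q\sum_j(i/j^2)^q+i\sqrt A)=O(A^q)$ units.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sc} and~\ref{thm:cvx}}
\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
All constants depend only on $\eta$ and $\zeta$. Suppose that a list of at most $K$ steps satisfies \eqref{eq:block} with length $A=\Omega(\Gamma(K))$. Appending zero steps leaves $\bar x$ unchanged. Then \eqref{eq:block} at $z=x^\star$ and $F(\bar x)\le\Phi(\bx)$ prove the theorem.

Let $\varepsilon'$ be the number given by Lemma~\ref{lem:amp} for $\zeta$ and $\varepsilon=1/2$. Apply Lemmas~\ref{lem:base} and~\ref{lem:amp} with $M=H=1$, with $\eta$ in place of $\zeta$ and $\varepsilon'$ in place of $\varepsilon$. This gives $C_1$ such that every $a>0$ is the length of a single-worker list of quality $1-\varepsilon'$ with fewer than $C_1\max\{1,a\}^{1/p}$ steps. If all workers run such a list inside one round, each satisfies the single-worker inequality. The average of these inequalities is \eqref{eq:block} with weight $1$.

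If $H\ge C_1$, pad these lists with initial zeros. They become units with $r_0=1$ and $a_0=(H/C_1)^p$. If $H<C_1$, take the units from Lemma~\ref{lem:base}. In both cases $r_0=O(1)$ and $a_0=\Omega(H^p)$. By Lemma~\ref{lem:amp}, there is $C_2\ge1$ such that, when $K\ge C_2H$, a block of length $\Omega(H^p(K/H)^{\bar p})=\Omega(\Gamma(K))$ fits in $K$ steps.

If $K<C_2H$, put $n=\min\{H,K\}$, so that $\Gamma(K)=O(n^p)$. For $n\ge C_1$, run the single-worker list of length $(n/C_1)^p$ in the first round. For $n<C_1$ the zero schedule suffices, since $F(x_0)-F^\star\le\frac12\norm{x_0-x^\star}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
We use a standard restart. Let $C\ge1$ bound the constants of Theorem~\ref{thm:cvx} for the pairs $(\eta,\zeta)$ and $(\eta,\eta)$. We have $N\ge1$, $\Gamma(N)=\kappa$, and $\Gamma(tN)\ge t\kappa$ for $t\ge1$. So $n=\lceil4CN\rceil$ satisfies $\Gamma(n)\ge4C\kappa$. By strong convexity, the $n$-step schedule of Theorem~\ref{thm:cvx} halves $\Ex\norm{\bar x-x^\star}^2$ from a synchronized start.

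If $H\le n$, pad this schedule with zeros to a whole number of rounds, at most $2n$ steps, and repeat it. If $H>n$, then $\Gamma(n)=n^p$, so the single-worker schedule halves each worker's expected squared distance to $x^\star$. Run it $\lfloor H/n\rfloor\ge H/(2n)$ times per round. Averaging does not increase $\frac1M\sum_m\norm{x^m-x^\star}^2$.

In both cases, set all leftover steps to zero. There are at least $K/(2n)-1$ halvings. Smoothness gives $\Ex F(\bar x_K)-F^\star\le L\,2^{-K/(2n)}\norm{x_0-x^\star}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
For $T=\{t_1<\dots<t_k\}\subseteq\{1,\dots,n\}$, put $t_0=0$ and $t_{k+1}=n+1$. We quote one result about noiseless gradient descent.

\begin{lemma}[Lemma 2.4 in \citealp{ye2026}]\label{lem:yl}
For every $\gamma>1$ there is $a\ge2$ with the following property. Let $h_1,\dots,h_n\ge0$, and suppose that $h_t>2$ for all $t\in T$. Put $m_i=\sum_{t_{i-1}<t<t_i}h_t$. For gradient descent with these steps, the supremum of $2(F(x_n)-F^\star)/\norm{x_0-x^\star}^2$ over all dimensions, convex $1$-smooth $F$, minimizers $x^\star$ and starts $x_0\ne x^\star$ is at least
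\[
\frac1{4(1+m_{k+1})}\prod_{i=1}^k\Big(\frac{h_{t_i}-2}{\gamma(a+m_i)}\Big)^2 .
\]
\end{lemma}

The next lemma selects $T$. Ye and Liu indicate the form of its exponent, and they use the strategy of splitting an extremal schedule, which they credit to earlier work. We give a full proof for the parameter range that noise creates.

\begin{lemma}\label{lem:comb}
Let $\lambda\ge1$ and $r=\log_2(1+\sqrt{1+1/\lambda})$. For $\beta\in[0,\infty)^n$ put
\[
s_{ij}=j-i+\sum_{i<t<j}\beta_t,\qquad
\ell_T=\frac{\prod_{i=0}^ks_{t_it_{i+1}}}{\prod_{i=1}^k\lambda\beta_{t_i}}\in(0,\infty].
\]
Then $\ell(\beta)\coloneqq\min_T\ell_T\le(n+1)^r$.
\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=0$ is trivial. The function $\ell$ is continuous and positive. It tends to $0$ at infinity, as the choice $T=\{t:\beta_t\ge1\}$ shows. So we may assume that $\beta$ maximizes $\ell$. Call $T$ \emph{active} if $\ell_T=\ell(\beta)$.

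Inserting an index $t$ with $\beta_t>0$ into a gap $(i,j)$ multiplies $\ell_T$ by
\[
\frac{s_{it}s_{tj}}{\lambda\beta_t(s_{it}+\beta_t+s_{tj})},
\]
which is strictly increasing in $s_{it}$ and in $s_{tj}$. Hence $\ell_{T\cup T'}\ell_{T\cap T'}\le\ell_T\ell_{T'}$ for sets of finite value, strictly so if they are nonempty and disjoint. The nonempty active sets are therefore closed under intersection.

The empty set is active at every maximizer. Otherwise all active sets share an index $t$, and slightly decreasing $\beta_t$ increases $\ell$. Some nonempty set is also active, since otherwise slightly increasing $\beta_1$ increases $\ell$. Let $T_0$ be the smallest nonempty active set.

Suppose that $T_0$ contains distinct $t,t'$ with $\beta_t\ge\beta_{t'}$. Multiply $\beta_t$, and divide $\beta_{t'}$, by the same number slightly above $1$. The nonempty active sets keep their values, while $\ell_\emptyset$ increases. This gives a maximizer at which $\emptyset$ is not active, a contradiction. So $T_0=\{t\}$.

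Put $A=s_{0t}$ and $B=s_{t,n+1}$. Since $\{t\}$ is active, the empty set is optimal for the sublist on each side of $t$. By induction, $A\le t^r$ and $B\le(n+1-t)^r$. Also $\ell=A+\beta_t+B=AB/(\lambda\beta_t)$, so
\[
1=A/\ell+B/\ell+AB/(\lambda\ell^2).
\]
Put $u=t/(n+1)$ and $v=1-u$. If $\ell>(n+1)^r$, then $1<u^r+v^r+(uv)^r/\lambda$. On the other hand,
\[
\frac{1-u^r-v^r}{(uv)^r}=(uv)^{1-r}\big(\psi(u)+\psi(v)\big),\qquad
\psi(u)=\frac{1-u^{r-1}}{1-u}=(r-1)\int_0^1(u+x(1-u))^{r-2}\,dx .
\]
Since $1<r<2$, the function $\psi$ is positive and convex. Both factors are thus smallest at $u=1/2$, where their product is $4^r-2^{r+1}=1/\lambda$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $\zeta=\eta/\sqrt M$. For $M=1$, Cauchy--Schwarz gives $\sigma^2=1+\eta^2$, attained at $t=\eta^2$. For general $M$, choose $t$ with $t(1+t)=\zeta^2$ and put $x=t/(1+t)$. Since $e^{-x}\ge1-x+x^2/3\ge(1-x)^2+x/3$,
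\[
\sigma^2\ge(1+t)^2e^{-t^2/\zeta^2}=\frac{e^{-x}}{(1-x)^2}\ge1+\frac{\zeta^2}3 .
\]

Now let $t$ attain $\sigma$, and put $\pi=\eta^2/(\eta^2+t^2)$. Let $\xi$ equal $1+t$ with probability $\pi$, and $1-\eta^2/t$ otherwise. It has mean $1$ and variance $\eta^2$. Choose $\gamma\in(1,\sigma)$ so that $\lambda=\sigma/\gamma$ gives $r\le p'$ in Lemma~\ref{lem:comb}, and take $a$ from Lemma~\ref{lem:yl}.

Number the learning rates $\alpha_1,\dots,\alpha_K$, and fix a set $T$ of indices at which they exceed $2$. At steps in $T$, each worker receives its true gradient times an independent copy of $\xi$. All other gradients are exact. This process satisfies \eqref{eq:test}. With probability $\pi^{M|T|}$ all copies equal $1+t$. On that event, whatever $H$ is, all workers follow gradient descent with the steps in $T$ multiplied by $1+t$.

Choose an instance attaining half the bound of Lemma~\ref{lem:yl} for these modified steps. Put $\beta_j=\max\{\alpha_j-2,0\}/a$. We have
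\[
(1+t)\alpha_j-2\ge(1+t)a\beta_j\quad(j\in T),\qquad a+m_i\le a\,s_{t_{i-1}t_i},\qquad\pi^M(1+t)^2=\sigma^2 .
\]
The objective gap is nonnegative off the event. So the best choice of $T$ gives
\[
\frac{\Ex F(\bar x_K)-F^\star}{\norm{x_0-x^\star}^2}\ge\frac{E}{16a},\qquad
E\coloneqq\max_T\frac{\Pi_T^2}{s_T},\quad
\Pi_T\coloneqq\prod_{i=1}^k\frac{\lambda\beta_{t_i}}{s_{t_{i-1}t_i}},\quad s_T\coloneqq s_{t_k,K+1}.
\]
Apply Lemma~\ref{lem:comb} to the list $(\beta_1,\dots,\beta_K,0,\beta_K,\dots,\beta_1)$. A set of finite value consists of a set $T$ and the mirror image of a set $T'$. Its value is
\[
\frac{s_T+s_{T'}}{\Pi_T\Pi_{T'}}\ge\frac{2\sqrt{s_Ts_{T'}}}{\Pi_T\Pi_{T'}}\ge\frac2E .
\]
Hence $E\ge2(2K+2)^{-r}$, which proves the theorem.
\end{proof}

For the constants in Remark~\ref{rem}, note that the derivative of $x\mapsto\log_2(1+\sqrt{1+x})$ lies in $[0.21,0.361]$ on $[0,1]$. The bound $\sigma^2\ge1+\zeta^2/3$ gives $1/\sigma\le\sqrt3/\zeta$, and also $1-1/\sigma\ge0.13\zeta^2$ when $\zeta\le1$.

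\end{document}
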